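# CONNECTED SETS OF COMPLETE SIMPLICES ON A PRODUCT OF UNIT SIMPLICES UNDER A GENERAL LABELLING

Claude

*Autonomous unpublished manuscript*

Every generally labelled simplicial subdivision of a product of $N$ unit simplices contains a simplex that is complete for one of the factors. This paper strengthens that lemma, due to van der Laan, Talman and Van der Heyden and to Freund, by considering clusters: connected families of simplices that are all complete for the same factor. As in the lemma, a simplex lying in a facet counts as carrying the label of that facet. We prove that the simplices of some cluster jointly carry all labels of more than half of the factors, and of all factors if each has dimension at least $N-1$. The general form of this result is best possible for all dimensions of the factors. For $N\ge2$ we also prove that some cluster contains more than $(3/2)^{N-1}/(eN)$ simplices carrying the largest possible number of labels. When all factors have dimension $q$, the number that can be guaranteed is $(q+1)^{(1-o(1))(N-1)}$ as $q\to\infty$, uniformly in $N$.

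*Key words.* Simplicial subdivision, general labelling, complete simplex, intersection theorem, connectedness.

**1. Introduction.** Write $I^k=\{1,\dots,k\}$, and let $S=S^{n_1}\times\cdots\times S^{n_N}$ be a product of unit simplices of dimensions $n_j\ge1$. Put $n=\sum_j n_j$. The coordinates of a point of $S$ are indexed by $I=B_1\cup\dots\cup B_N$, where $B_j=\{(j,h)\mid h\in I^{n_j+1}\}$. We call the elements of $I$ labels and the sets $B_j$ blocks.

A general labelling of a finite simplicial subdivision of $S$ gives each vertex an arbitrary label. A simplex, of any dimension, *carries* the label $\ell$ if it has a vertex labelled $\ell$ or lies in the facet $x_\ell=0$. It is *$j$-complete* if it carries every label in $B_j$. Van der Laan, Talman and Van der Heyden [12, Lemma 2.3] and, independently, Freund [4] proved that a $j$-complete simplex exists for some $j$. In [12] this lemma yields approximate solutions of the nonlinear complementarity problem and an intersection theorem for closed covers of $S$.

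The lemma was extended to arbitrary polytopes by Freund [5] and by van der Laan, Talman and Yang [13]. Under Sperner-type boundary conditions, De Loera, Peterson and Su [2] bounded the number of fully labelled simplices from below. Meunier and Su [15] and Soberón [17] treated several labellings at once. These theorems produce a single simplex, or count simplices without regard to their position.

Connected sets have been obtained in other settings. Herings and Talman [8] gave conditions on a cover of the cube under which its intersection contains a continuum. Gale's Hex theorem [6] and the theorems of Karasev [9, 11] and of Baralić and Živaljević [1] provide monochromatic components, or fibres of maps, that meet many faces. Karasev [10] and Matdinov [14] bounded the size of the largest monochromatic component of a coloured cubical grid.

Here we study the connected families, or clusters, formed by the $j$-complete simplices of an arbitrary labelling. No hypothesis is added to those of [12]. The lemma of [12] says that a cluster exists, and a cluster carries one whole block by definition. Our first theorem says that some cluster carries every label of the blocks $B_i$, $i\in J$, for a set $J$ with

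$$\sum_{i\notin J}n_i<|J|. \tag{1.1}$$

Conversely, for every $J$ satisfying (1.1) there is a labelled subdivision in which no cluster carries any other whole block. On the $N$-cube the guaranteed number of blocks is therefore exactly $\lfloor N/2\rfloor+1$. We prove a more general statement, also sharp, in which prescribed sets of labels must be carried by single simplices.

Our second theorem concerns size. Call a simplex full if it carries $n+1$ labels, which is the maximum. For $N\ge2$ some cluster contains a number of full simplices that is exponential in $N$. If all factors have dimension $q$, our bound has the correct order $q^{N-1}$ for fixed $N$. It also has the asymptotically correct exponent as $q\to\infty$, uniformly in $N$. For fixed $q$ we do not determine the best base of the exponential. To our knowledge both theorems are new. They need not be realized by the same cluster.

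Both proofs attach data to each cluster, interpolate the data where clusters meet, and apply Brouwer's theorem. Interpolation over the nerve of a cover is classical; see [9, §6]. The second proof chooses the data at random, in the spirit of Gromov's filling arguments [7], and uses the staircase triangulation of a product of two simplices and the local lemma of Erdős and Lovász [3].

The results are stated in §2, together with the intersection theorem that follows from them. §3 proves the fixed point lemma common to both proofs. §4 deals with the labels carried by a cluster and §5 with its size. §6 gives two applications to covers.

**2. Theoretical results.** Let $G$ be a generally labelled finite simplicial subdivision of $S$. For a simplex $\sigma$ of $G$, let $L(\sigma)$ be the set of labels of its vertices, and let $I(\sigma)=\{\ell\in I\mid x_\ell=0\text{ on }\sigma\}$. Put $\Lambda(\sigma)=L(\sigma)\cup I(\sigma)$. We say that $\sigma$ carries a set $A$ if $A\subset\Lambda(\sigma)$.

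The set $I(\sigma)$ contains no block, and $\sigma$ lies in a face of $S$ of dimension $n-|I(\sigma)|$. Hence

$$|\Lambda(\sigma)|\le n+1. \tag{2.1}$$

The simplex is *full* if equality holds.

2.1. DEFINITION. Two intersecting simplices $\sigma,\tau$ of $G$ are *$j$-linked* if

$$B_j\subset L(\sigma\cap\tau)\cup\bigl(I(\sigma)\cap I(\tau)\bigr).$$

A *$j$-cluster* is a class of the equivalence relation that this generates on the $j$-complete simplices. The $j$-cluster containing $\sigma$ is denoted $K_j(\sigma)$.

The union of the simplices of a cluster is connected. Clusters belonging to different $j$ are regarded as different objects, and we write $j(K)=j$ for a $j$-cluster $K$.

For each $i\in I^N$ fix a family $\mathcal F_i$ of subsets of $B_i$ whose union is $B_i$. Let $\rho_i+1$ be the least number of members of $\mathcal F_i$ that cover $B_i$, so that $0\le\rho_i\le n_i$.

2.2. DEFINITION. A cluster *sees* $B_i$ if each member of $\mathcal F_i$ is carried by some simplex of the cluster.

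The next two theorems are proved in §4.

2.3. THEOREM (Connected simplicial Scarf lemma on $S$). *For every generally labelled subdivision of $S$ there are a simplex $\sigma$ and sets $\varnothing\ne T\subset J\subset I^N$ with*

$$\sum_{i\notin J}\rho_i<|T| \tag{2.2}$$

*such that, for each $j\in T$, $\sigma$ is $j$-complete and $K_j(\sigma)$ sees every block $B_i$, $i\in J$.*

The assertion $T\neq\varnothing$ alone is Lemma 2.3 of [12]. Inequality (2.2) expresses a trade-off: the clusters through $\sigma$ can miss blocks only if $\sigma$ is complete for correspondingly many factors. The inequality cannot be improved.

2.4. THEOREM. *Let $\varnothing\ne T\subset J\subset I^N$ satisfy (2.2). Every sufficiently fine subdivision of $S$ has a labelling for which $j$-complete simplices exist only when $j\in T$, and no cluster sees a block $B_i$ with $i\notin J$.*

2.5. COROLLARY. *The following hold for every generally labelled subdivision of $S$.*

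*(a) There are a cluster and more than $N/2$ blocks such that every proper subset of each of these blocks is carried by a simplex of the cluster.*

*(b) If $n_i\ge q$ for all $i$, the simplices of some cluster jointly carry all labels of at least $(qN+1)/(q+1)$ blocks. If $q\ge N-1$, they carry all labels in $I$.*

*The number of blocks is best possible in (a) for all $n_1,\dots,n_N$, and in (b) when all $n_i$ equal $q$.*

PROOF. For (a) let $\mathcal F_i$ consist of the proper subsets of $B_i$. Then $\rho_i=1$, and (2.2) gives $N-|J|<|J|$. For (b) let $\mathcal F_i$ consist of the singletons. Then $\rho_i=n_i$, so $q(N-|J|)\le|J|-1$. Thus $|J|\ge(qN+1)/(q+1)=N-(N-1)/(q+1)$. Optimality follows from Theorem 2.4 with $T=J$. ■

A passage to the limit strengthens the intersection theorem [12, Theorem 2.4], which asserts that one of the sets $Z_j$ below is nonempty.

2.6. THEOREM (Connected Scarf lemma on $S$). *Let $C_\ell$, $\ell\in I$, be closed, possibly empty, sets covering $S$. Put*

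$$D_\ell=C_\ell\cup\{x\in S\mid x_\ell=0\},\qquad Z_j=\bigcap_{\ell\in B_j}D_\ell .$$

*There are sets $\varnothing\ne T\subset J\subset I^N$ satisfying (2.2) and a point $x\in\bigcap_{j\in T}Z_j$ with the following property. For each $j\in T$, the connected component of $Z_j$ containing $x$ meets $\bigcap_{\ell\in A}D_\ell$ for every $i\in J$ and every $A\in\mathcal F_i$.*

PROOF. Take subdivisions with mesh tending to zero, and give each vertex $y$ a label $\ell$ with $y\in C_\ell$. A simplex carrying $\ell$ then meets $D_\ell$. Apply Theorem 2.3 to each subdivision. Along a subsequence, $T$ and $J$ are constant, the simplices $\sigma$ converge to a point $x$, and for each $j\in T$ the union of $K_j(\sigma)$ converges in the Hausdorff metric to a compact set $W_j$.

The set $W_j$ contains $x$, and it is connected because it is a limit of connected compact sets. Since the $D_\ell$ are closed, $W_j\subset Z_j$. For $i\in J$ and $A\in\mathcal F_i$, any accumulation point of simplices of $K_j(\sigma)$ carrying $A$ lies in $W_j\cap\bigcap_{\ell\in A}D_\ell$. ■

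Our second main result does not involve the families $\mathcal F_i$. Its proof is in §5.

2.7. THEOREM. *Let $N\ge2$ and $q,r\ge1$ be integers, and suppose that $n_i\ge q$ for $r$ of the indices $i$. Put*

$$\gamma=\max\left\{\frac32,\ \frac{q+1}{N-1},\ \frac{q+1}{e\lceil\ln(q+1)\rceil}\right\}.$$

*In every generally labelled subdivision of $S$, some cluster contains more than $\gamma^{\,r-1}/(eN)$ full simplices.*

One may always take $q=1$ and $r=N$. For the case in which all $n_i$ equal $q$, let $s(N,q)$ be the largest number of full simplices that can be guaranteed in one cluster.

2.8. COROLLARY. *For $N\ge2$,*

$$\frac{\gamma^{N-1}}{eN}<s(N,q)\le(q+1)^{N-1}.$$

*Hence $s(N,q)=\Theta(q^{N-1})$ for fixed $N$, and $s(N,q)=2^{\Theta(N)}$ for fixed $q$. Moreover, $s(N,q)=(q+1)^{(1-o(1))(N-1)}$ as $q\to\infty$, uniformly in $N$.*

PROOF. If every vertex is labelled $(1,1)$, the full simplices are exactly the $(q+1)^{N-1}$ vertices of $S$ with $x_{11}=1$. This gives the upper bound. The three asymptotic statements follow from the second, first and third term of $\gamma$ respectively. For the last one, note that $(eN)^{1/(N-1)}\le2e$. ■

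**3. A fixed point lemma for general labellings on $S$.** Let $\mathcal K$ be the finite set of all clusters.

3.1. LEMMA. *Let $g:[0,1]^{\mathcal K}\to R^I$ be continuous with $g(0)=0$. There are a simplex $\sigma$, a set $\Lambda\subset\Lambda(\sigma)$ and a vector $\alpha\in[0,1]^{\mathcal K}$ such that*

*(i) $T=\{j\mid B_j\subset\Lambda\}$ is nonempty;*

*(ii) $\alpha_K>0$ if and only if $K=K_j(\sigma)$ for some $j\in T$;*

*(iii) for each $i$, every $\ell\in B_i\setminus\Lambda$ satisfies $g_\ell(\alpha)=\max_{k\in B_i}g_k(\alpha)$.*

PROOF. For $y\in R^I$ and $j\in I^N$, let $\theta_j(y)$ be the unique number with $\sum_{\ell\in B_j}(y_\ell-\theta_j)^+=1$. It is $1$-Lipschitz in the maximum norm. For $\ell\in B_j$ put

$$x_\ell(y)=(y_\ell-\theta_j)^+,\qquad \mu_\ell(y)=(\theta_j-y_\ell)^+ .$$

Then $x(y)\in S$ and

$$y_\ell=x_\ell(y)-\mu_\ell(y)+\theta_j(y). \tag{3.1}$$

Let $\sigma(y)$ be the simplex of $G$ having $x(y)$ in its relative interior. Let $f_\ell(y)$ be the sum of the barycentric coordinates of $x(y)$ at the vertices labelled $\ell$. The map $f$ is continuous, and the support of $f(y)$ is $L(\sigma(y))$. If $\mu_\ell(y)>0$, then $x_\ell(y)=0$, so $\ell\in I(\sigma(y))$. Thus $u=f+\mu$ is continuous, nonnegative and nowhere zero, and its support is contained in $\Lambda(\sigma(y))$.

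Put $a_j(y)=\min\{1,\min_{\ell\in B_j}u_\ell(y)\}$. Suppose that $a_j(y)>0$, so that $\sigma(y)$ is $j$-complete. For $y'$ near $y$, the simplex $\sigma(y)$ is a face of $\sigma(y')$, and $\operatorname{supp}\mu(y)\subset\operatorname{supp}\mu(y')$. Therefore

$$B_j\subset L(\sigma(y))\cup\operatorname{supp}\mu(y)\subset L(\sigma(y))\cup\bigl(I(\sigma(y))\cap I(\sigma(y'))\bigr),$$

and the two simplices are $j$-linked. So $K_j(\sigma(y))$ is locally constant on the set where $a_j>0$.

Define $\alpha_K(y)=a_{j(K)}(y)$ if $\sigma(y)\in K$, and $\alpha_K(y)=0$ otherwise. This function is continuous where $a_{j(K)}>0$ by what was just shown. It is continuous elsewhere because $0\le\alpha_K\le a_{j(K)}$.

The map $y\mapsto x(y)+f(y)+g(\alpha(y))$ of $R^I$ into itself is continuous and bounded. By Brouwer's theorem it has a fixed point $y$. At this point (3.1) gives

$$u_\ell+g_\ell(\alpha)=\theta_i\qquad\text{for all } i\in I^N,\ \ell\in B_i. \tag{3.2}$$

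Take $\sigma=\sigma(y)$, $\Lambda=\operatorname{supp}u(y)$ and $\alpha=\alpha(y)$. Property (ii) holds by construction, and (iii) follows from (3.2) and $u\ge0$.

If $T$ were empty, then $\alpha=0$ and $g(\alpha)=0$. By (3.2), $u$ would be constant on each block. Each block would also contain a zero of $u$, so $u=0$, a contradiction. ■

In applying the lemma we abbreviate $K_j=K_j(\sigma)$ and $\alpha_j=\alpha_{K_j}$ for $j\in T$. A maximum over the empty set is taken to be $0$.

**4. The labels carried by a cluster.**

PROOF OF THEOREM 2.3. Fix $N^2$ distinct primes $p_{ij}$, $i,j\in I^N$. Whenever a cluster $K$ does not see $B_i$, choose a set $A_i(K)\in\mathcal F_i$ that no simplex of $K$ carries. For $\ell\in B_i$ define

$$g_\ell(\alpha)=-\max\{\,p_{i,j(K)}\,\alpha_K\mid K\text{ does not see }B_i\text{ and }\ell\in A_i(K)\,\}.$$

Let $\sigma,\Lambda,\alpha,T$ be given by Lemma 3.1. Let $J$ be the set of those $i$ for which every $K_j$, $j\in T$, sees $B_i$. The simplex $\sigma$ belongs to all these clusters and carries $B_i$ for $i\in T$. Hence $T\subset J$, and only (2.2) remains to be proved.

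Fix $i\notin J$. Let $\beta_i>0$ be the maximum of $p_{ij}\alpha_j$ over the $j\in T$ for which $K_j$ does not see $B_i$. Let $T_i$ be the set of such $j$ that attain the maximum. On $B_i$ we have $g_\ell\ge-\beta_i$, with equality exactly when $\ell\in A_i(K_j)$ for some $j\in T_i$.

Take any $j\in T_i$. Since $\sigma$ does not carry $A_i(K_j)$, there is a label $\ell\in A_i(K_j)\setminus\Lambda$. For this label $g_\ell=-\beta_i$, and by (iii) this is the largest value of $g$ on $B_i$. So $g=-\beta_i$ on all of $B_i$. The sets $A_i(K_j)$, $j\in T_i$, therefore cover $B_i$, and

$$|T_i|\ge\rho_i+1. \tag{4.1}$$

Form the bipartite graph with vertex classes $T$ and $I^N\setminus J$ in which $i$ is joined to the members of $T_i$. On every edge, $p_{ij}=\beta_i/\alpha_j$. A cycle $j_1,i_1,j_2,\dots,j_s,i_s,j_{s+1}=j_1$ would give

$$\prod_{k=1}^s p_{i_kj_k}=\prod_{k=1}^s\frac{\beta_{i_k}}{\alpha_{j_k}}=\prod_{k=1}^s p_{i_kj_{k+1}} .$$

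This is impossible, because the $2s$ primes involved are distinct. The graph is thus a forest and has fewer edges than vertices. With (4.1) this yields

$$\sum_{i\notin J}(\rho_i+1)<|T|+N-|J|,$$

which is (2.2). ■

The matching construction uses the standard covering of $R^p$ by $p+1$ shifted families of cubes.

PROOF OF THEOREM 2.4. Let $p=\sum_{i\notin J}\rho_i$, and choose distinct $j_0,\dots,j_p\in T$. For $i\notin J$ take members $A_{i0},\dots,A_{i\rho_i}$ of $\mathcal F_i$ covering $B_i$. Choose disjoint subsets $A'_{ik}\subset A_{ik}$ that still cover $B_i$, and put $s_{ik}(x)=\sum_{\ell\in A'_{ik}}x_\ell$. Then $\sum_k s_{ik}=1$. Let $\phi:S\to R^p$ have the coordinates $s_{ik}$ with $i\notin J$ and $k\ge1$. If $p=0$, then $R^p$ is a point.

Put $\delta=(n+1)^{-2}$ and $\varepsilon=\delta/(2p+2)$. For $c=0,\dots,p$, let $Y_c$ be the set of points of $R^p$ all of whose coordinates are at distance at least $\varepsilon$ from $2c\varepsilon+\delta\mathbb Z$. A real number is at distance less than $\varepsilon$ from at most one of these $p+1$ progressions, so the $Y_c$ cover $R^p$. Each $Y_c$ is a union of cubes of side $\delta-2\varepsilon$, any two of which are at distance at least $2\varepsilon$ in the maximum norm.

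Let $G$ be so fine that each coordinate of $\phi$ varies by at most $\varepsilon$ on each simplex. Give a vertex $x$ the label $(j_c,1)$ for some $c$ with $\phi(x)\in Y_c$. Since $I(\sigma)$ contains no block, a $j$-complete simplex has a vertex with a label in $B_j$, and two $j$-linked simplices share such a vertex. In particular, $j$-complete simplices exist only for $j\in T$.

Let $K$ be a $j_c$-cluster. It follows from the previous paragraph that $\phi$ maps all vertices of $K$ labelled $(j_c,1)$ into a single cube of $Y_c$. On the union of $K$, each coordinate of $\phi$ thus varies by at most $\delta$. So each $s_{ik}$, including $s_{i0}$, varies there by at most $n\delta<1/(n+1)$.

Fix $i\notin J$ and a point in the union of $K$. At this point some $s_{ik}$ is at least $1/(\rho_i+1)\ge1/(n+1)$, so this $s_{ik}$ is positive on the whole union. Hence no $\sigma\in K$ has $A_{ik}\subset I(\sigma)$. No vertex has a label in $B_i$, so no simplex of $K$ carries $A_{ik}$. Thus $K$ does not see $B_i$. ■

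**5. The size of a cluster.** Throughout this section $N\ge2$. For a full simplex $\sigma$ put

$$M_i(\sigma)=B_i\setminus\Lambda(\sigma),\qquad m_i=|M_i(\sigma)|,\qquad T(\sigma)=\{j\mid m_j=0\}.$$

Since $|I|=n+N$, we have

$$\sum_{i\notin T(\sigma)}m_i=N-1. \tag{5.1}$$

So $T(\sigma)$ is nonempty, say $T(\sigma)=\{j_0<\dots<j_{t-1}\}$, and $\sum_{i\notin T(\sigma)}(m_i-1)=t-1$. For $i\notin T(\sigma)$ define

$$T_i(\sigma)=\{j_c,j_{c+1},\dots,j_{c+m_i-1}\},\qquad\text{where } c=\sum_{i'<i,\ i'\notin T(\sigma)}(m_{i'}-1).$$

These are consecutive segments of $T(\sigma)$, each beginning with the last element of the preceding one. This is the pattern of the staircase triangulation. The segments depend on $\sigma$ alone.

5.1. LEMMA. *For each $i\in I^N$ let $k_i$ be a positive integer, and for each cluster $K$ let $v_i(K)\in B_i$ be given. There is a full simplex $\sigma$ such that, for every $i\notin T(\sigma)$, the set $V_i=\{v_i(K_j(\sigma))\mid j\in T_i(\sigma)\}$ satisfies*

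$$\text{either}\quad m_i<k_i\ \text{ and }\ M_i(\sigma)\subset V_i,\qquad\text{or}\quad m_i=k_i\ \text{ and }\ M_i(\sigma)\subset V_i\cup\{(i,1)\}. \tag{5.2}$$

PROOF. Put $b_{iK}=5^{\,i\,j(K)}\alpha_K$. Let $b_i^{(k)}$ be the $k$th largest of the numbers $b_{iK}$, $K\in\mathcal K$, counted with multiplicity, and let it be $0$ if $|\mathcal K|<k$. For $\ell\in B_i$ put $w_\ell=\max\{b_{iK}\mid v_i(K)=\ell\}$. Define

$$g_{(i,1)}=\max\{w_{(i,1)},\,2b_i^{(k_i)}\},\qquad g_\ell=w_\ell\quad\text{for the other }\ell\in B_i .$$

This $g$ is continuous and $g(0)=0$. Let $\sigma,\Lambda,\alpha,T$ be given by Lemma 3.1. Then $b_i^{(1)}>0$ for every $i$. For $i\notin T$ put

$$M_i=B_i\setminus\Lambda,\qquad T_i=\{j\in T\mid 2\cdot5^{ij}\alpha_j\ge b_i^{(1)}\},\qquad V_i'=\{v_i(K_j)\mid j\in T_i\}.$$

Each $T_i$ is nonempty, and every label in $M_i$ maximizes $g$ on $B_i$. There are two cases.

(a) $|T_i|<k_i$. Then $2b_i^{(k_i)}<b_i^{(1)}$. Every maximizer is of the form $v_i(K)$ with $b_{iK}=b_i^{(1)}$. So $M_i\subset V'_i$.

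(b) $|T_i|\ge k_i$. Then the maximum is $2b_i^{(k_i)}\ge b_i^{(1)}>0$. A maximizer other than $(i,1)$ is of the form $v_i(K)$ with $b_{iK}=2b_i^{(k_i)}>b_i^{(k_i)}$. There are at most $k_i-1$ such clusters, and each is a $K_j$ with $j\in T_i$. So $M_i\subset V_i'\cup\{(i,1)\}$ and $|M_i|\le k_i$.

In both cases $|M_i|\le|T_i|$.

Now let $i<i'$ lie outside $T$, and let $j\in T_i$ and $j'\in T_{i'}$. Multiplying the inequalities

$$2\cdot5^{ij}\alpha_j\ge5^{ij'}\alpha_{j'},\qquad 2\cdot5^{i'j'}\alpha_{j'}\ge5^{i'j}\alpha_j$$

gives $5^{(i'-i)(j'-j)}\ge1/4$, whence $j\le j'$. Thus $\max T_i\le\min T_{i'}$, and

$$\sum_{i\notin T}(|T_i|-1)\le|T|-1. \tag{5.3}$$

Equality in (5.3) forces the $T_i$ to be segments of $T$, the first beginning with $\min T$ and each later one beginning with the last element of its predecessor.

By (2.1) and (5.3),

$$n+1\ \ge\ |\Lambda(\sigma)|\ \ge\ |\Lambda|\ =\ n+N-\sum_{i\notin T}|M_i|\ \ge\ n+N-\sum_{i\notin T}|T_i|\ \ge\ n+1 .$$

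Equality therefore holds throughout. So $\sigma$ is full, $\Lambda=\Lambda(\sigma)$, $T=T(\sigma)$, and $|T_i|=m_i$. Equality in (5.3) gives $T_i=T_i(\sigma)$, and hence $V_i'=V_i$. Cases (a) and (b) are now the two alternatives of (5.2). ■

We need the following form of the local lemma [3]. A proof by the counting argument of Rosenfeld [16] is included for completeness.

5.2. LEMMA. *Consider finitely many independent random variables and finitely many events. Suppose that each event $E$ is determined by a specified nonempty set $X(E)$ of at most $N$ of the variables. Suppose also that, for each variable $\xi$, the probabilities of the events with $\xi\in X(E)$ sum to at most $1/(eN)$. Then with positive probability none of the events occurs.*

PROOF. For a set $U$ of variables, let $Q(U)$ be the probability that no event with $X(E)\subset U$ occurs. Since $Q(\varnothing)=1$, it suffices to show that

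$$Q(U)\ge(1-1/N)\,Q(U\setminus\{\xi\})\qquad\text{for }\xi\in U.$$

We use induction on $|U|$. If $\xi\in X(E)\subset U$, at most $N-1$ applications of the induction hypothesis give

$$Q(U\setminus X(E))\le(1-1/N)^{-(N-1)}Q(U\setminus\{\xi\})\le e\,Q(U\setminus\{\xi\}).$$

By independence,

$$Q(U\setminus\{\xi\})-Q(U)\le\sum_{E:\ \xi\in X(E)\subset U}P(E)\,Q(U\setminus X(E))\le\frac1N\,Q(U\setminus\{\xi\}).\qquad■$$

PROOF OF THEOREM 2.7. Let $H$ be a set of $r$ indices with $n_i\ge q$. We choose all labels $v_i(K)$ independently, each $v_i(K)$ according to a distribution $\pi_i$ on $B_i$. For a full simplex $\sigma$, let $E_\sigma$ be the event that (5.2) holds for all $i\notin T(\sigma)$. The conditions for different $i$ are independent, so $P(E_\sigma)=\prod_{i\notin T(\sigma)}P_i$, where $P_i$ is the probability of (5.2) for the index $i$.

The set $V_i$ consists of the values of $m_i$ independent variables. A fixed set $M\subset B_i$ is therefore contained in $V_i$ with probability at most

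$$m_i!\prod_{\ell\in M}\pi_i(\ell). \tag{5.4}$$

For $i\notin H$ take $k_i=1$ and any $\pi_i$. Then $P_i=0$ unless $m_i=1$. For $i\in H$ we choose $k_i$ and $\pi_i$, independently of $\sigma$, so that

$$P_i\le\gamma^{-m_i}. \tag{5.5}$$

The choice depends on which term attains the maximum defining $\gamma$. By (5.1), $m_i\le N-1$, so only the first alternative of (5.2) can occur when $k_i=N$.

(i) $\gamma=3/2$. Take $k_i=N$, and let $\pi_i$ give two labels the probabilities $2/3$ and $1/3$. By (5.4), $P_i\le2/3$ if $m_i=1$, $P_i\le4/9$ if $m_i=2$, and $P_i=0$ if $m_i\ge3$.

(ii) $\gamma=(q+1)/(N-1)$. Take $k_i=N$ and $\pi_i$ uniform. Then $P_i\le m_i!/(q+1)^{m_i}\le\gamma^{-m_i}$.

(iii) $\gamma=(q+1)/(ek)$ with $k=\lceil\ln(q+1)\rceil$. Take $k_i=k$ and $\pi_i$ uniform. If $m_i>k$, then $P_i=0$. If $m_i<k$, then $P_i\le(k/(q+1))^{m_i}$. If $m_i=k$, apply (5.4) to $k-1$ labels of $M_i(\sigma)\setminus\{(i,1)\}$. Since $q+1\le e^k$, this gives

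$$P_i\le\frac{k!}{(q+1)^{k-1}}\le\left(\frac{ek}{q+1}\right)^k .$$

This proves (5.5) in all cases.

Suppose that $P(E_\sigma)>0$. Then the indices outside $H$ contribute at most $N-r$ to the sum (5.1), so those in $H$ contribute at least $r-1$. Since $\gamma>1$,

$$P(E_\sigma)\le\gamma^{-(r-1)} .$$

Regard $(v_1(K),\dots,v_N(K))$ as a single random variable for each cluster $K$. The event $E_\sigma$ is determined by the variables of the clusters containing $\sigma$, and there are between $1$ and $N$ of these. If every cluster contained at most $\gamma^{r-1}/(eN)$ full simplices, Lemma 5.2 would give a choice of the $v_i(K)$ for which no $E_\sigma$ occurs. This contradicts Lemma 5.1. ■

**6. Applications.**

*Application 1.* Gale's Hex theorem [6] concerns a cover of the $N$-cube by closed sets $X_1,\dots,X_N$. It provides a winning component, that is, a component of some $X_j$ joining the two facets in direction $j$. Theorem 2.6 gives additional information on such a component.

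6.1. COROLLARY. *Let closed sets $X_1,\dots,X_N$, each with finitely many components, cover the $N$-cube. There is a winning component $W$ such that, for more than $N/2$ indices $i$, $W$ meets $X_i$ or joins the two facets in direction $i$.*

PROOF. Identify the cube with $(S^1)^N$, and let $F_{jh}$ be the facet $x_{jh}=0$. Let $C_{j1}$ be the union of the components of $X_j$ that meet $F_{j1}$. Let $C_{j2}$ be the union of those that meet $F_{j2}$ or miss $F_{j1}$. These sets are closed and cover the cube, and $Z_j$ is the union of the winning components of $X_j$.

Apply Theorem 2.6 with each $\mathcal F_i$ consisting of the singletons. It gives a winning component $W$ that meets both $C_{i1}\cup F_{i1}$ and $C_{i2}\cup F_{i2}$ for more than $N/2$ indices $i$. If $W$ misses $X_i$ for such an index, it meets both facets. ■

*Application 2.* Theorem 2.6 also applies to covers by any number of sets.

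6.2. COROLLARY. *Let closed sets $X_1,\dots,X_c$ cover $S$. There are a component $W$ of one of them and a set $J\subset I^N$ with $\sum_{i\notin J}\rho_i<c$ such that $W$ meets $\{x\in S\mid x_\ell=0\text{ for all }\ell\in A\}$ for every $i\in J$ and $A\in\mathcal F_i$.*

PROOF. Apply Theorem 2.6 to $S\times(S^1)^c$, with $\mathcal F_{N+k}=\{B_{N+k}\}$ for $k\in I^c$. Assign the set $X_k\times(S^1)^c$ to both labels of $B_{N+k}$, and the empty set to each original label. Then $Z_j=\varnothing$ for $j\le N$, and $Z_{N+k}=X_k\times(S^1)^c$. Hence $|T|\le c$, and projection onto $S$ gives the assertion. ■

Two special cases are known. For the cube, with $c=N$ and singletons, this is Lebesgue's theorem in its colouring form. For a single simplex, with $n\ge ck$ and $\mathcal F_1$ the family of $k$-subsets, it gives a component meeting every face of codimension $k$. That is the covering form of Karasev's topological central point theorem [9, 11].
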